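# The Sample Complexity of Compositional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has solved several primitive tasks can estimate the value of a composite task by applying the composition function to the primitive values. For the functions in the Transfer Library this estimate is a bound, and experiments suggest that it speeds up further learning. We determine by how much. For every Lipschitz composition function, we find the minimax sample complexity of the composite task given the primitive solutions, up to logarithmic factors. Suppose the zero-shot estimate is accurate to a fraction $\delta$ of the range of values. Then the cost of learning to high accuracy from scratch is multiplied by $\delta$ for AND, NOT and averages, by $\min\{1,\delta/(1-\gamma)\}$ for OR, and by $1$ for every function outside the Transfer Library. Membership in the library is therefore necessary and sufficient for an accurate estimate to guarantee faster learning. The same factors govern online regret, and a corresponding dichotomy holds in entropy-regularized RL. The optimal rates are attained by using the primitives as control variates, and cannot be attained by clipping.

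## 1 Introduction

Reinforcement learning (RL) is expensive in samples, and composition is meant to let an agent pay this expense once. The agent solves a few primitive tasks and reuses the solutions whenever a new reward is a function of the old ones. Under stochastic dynamics the reuse is rarely exact, so some learning remains to be done.

Adamczyk et al. (2023) identified a broad class of composition functions, the Transfer Library, for which the composed primitive values bound the optimal composite value. They observed faster training when value estimates were clipped to these bounds. They left open whether the benefit can be proved, and which conditions on the function are necessary.

We answer these questions together for tabular problems. A solved task reveals the exact mean of its own next-state value, so it can be used to cancel sampling noise. For a function in the Transfer Library, the noise that remains has a fixed sign, and its variance is then bounded by its mean. For AND and for averages, these means add up along a trajectory to at most the zero-shot error. For OR they can be offset by the choice of actions, and the saving is smaller. Outside the library there is no worst-case saving at all.

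**Main contributions**

- A classification of all Lipschitz composition functions by minimax sample complexity (Theorem 4.2) and regret (Theorem 4.3), attained by algorithms that do not know the zero-shot error.
- A corresponding dichotomy for entropy-regularized RL (Theorem 5.1).
- A proof that methods which use the primitives only through the zero-shot bound cannot attain these rates (Theorem 6.1).

## 2 Background

We consider Markov decision processes with $S$ states, $A$ actions, unknown dynamics and discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. For a function $u$ on states, $Pu(s,a)$ and $\operatorname{Var}u(s,a)$ are the mean and variance of $u$ at the next state.

We multiply all values by $1-\gamma$, so that rewards in $[0,1]$ give optimal values in $[0,1]$. Entropy regularization with inverse temperature $\beta$ and a full-support prior $\pi_0$ then has strength $\tau=(1-\gamma)/\beta$. Standard RL is the case $\tau=0$. For a table $x(s,a)$ and a stationary policy $\pi$, write
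$$\pi[x](s)=\mathbb E_{a\sim\pi}x(s,a)-\tau\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s)\big),\qquad \oplus x=\max_\pi\pi[x].$$
Thus $\oplus x=\max_a x$ when $\tau=0$, and $\oplus x=\tau\log\mathbb E_{\pi_0}e^{x/\tau}$ otherwise. A maximizing policy is *greedy* for $x$. On vectors, $\oplus$ acts coordinatewise.

**Definition 2.1.** The $M$ **primitive tasks** have rewards $r(s,a)\in[0,1]^M$ and optimal values
$$q=(1-\gamma)r+\gamma Pv,\qquad v=\oplus q.$$
A **composition function** is a map $F:[0,1]^M\to[0,1]$ that is $L$-Lipschitz in the maximum norm, with $L\ge1$. The **composite task** has reward $\tilde r=F(r)$, Bellman operator $Tx=(1-\gamma)\tilde r+\gamma P(\oplus x)$, optimal values $\tilde q,\tilde v$ and optimal policy $\pi^*$. The values of a policy $\pi$ in this task are $\tilde q^\pi,\tilde v^\pi$. The **gap** of an instance is $\|F(q)-\tilde q\|_\infty$.

**Definition 2.2.** The class $\mathcal F^-$ (*concave conditions*) consists of the concave $F$ such that $F(\oplus_a x_a)\ge\oplus_aF(x_a)$ for all finite families $x_a\in[0,1]^M$ and all priors. The class $\mathcal F^+$ (*convex conditions*) consists of the convex $F$ satisfying the reverse inequality. The **Transfer Library** is $\mathcal F=\mathcal F^-\cup\mathcal F^+$. We call $F$ **exact** if it belongs to both classes.

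These are the first and third conditions of Adamczyk et al. (2023). Our normalization makes their second condition (sub- or superlinearity) unnecessary. For positively homogeneous functions, such as AND, OR and averages, $F(q)$ is their estimate multiplied by $1-\gamma$. In standard RL, $\mathcal F^-$ is the set of concave nondecreasing functions.

**Definition 2.3.** A **learner** is given $F$, $r$ and $q$.

- With a **generative model**, it may sample a next state from any pair $(s,a)$. It must return an $\varepsilon$-optimal policy, meaning $\tilde v-\tilde v^\pi\le\varepsilon$ at every state.
- **Online**, it chooses a stationary policy $\pi_k$ for each of $K$ episodes. Episodes start from a distribution $\mu$ and continue after each observed transition with probability $\gamma$. The **regret** is $\mathbb E\sum_k\mathbb E_{s\sim\mu}(\tilde v-\tilde v^{\pi_k})(s)$.

In these units, learning from scratch takes $\tilde\Theta(SAH/\varepsilon^2)$ samples (Azar et al., 2013; Li et al., 2020).

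## 3 Previous Work

Exact composition is known under restrictions on the dynamics and rewards (Todorov, 2009; Nangue Tasse et al., 2020). Terrés-Caballero and van Hoof (2026) show that under stochastic dynamics every goal set can require a different policy. Bounds and corrections for averages appear in Haarnoja et al. (2018) and Hunt et al. (2019), and Adamczyk et al. (2023) treat general functions. These works do not determine the cost of the remaining learning.

Other authors prove benefits from prior estimates of the value or the model (Mann and Choe, 2013; Feng et al., 2019; Golowich and Moitra, 2022; Gupta et al., 2022; Reboul and Halconruy, 2025). Their gains come from discarding state-action pairs or narrowing the range of values. Ours come from reducing the noise in each sample, and they persist when no action can be discarded.

Value functions were used as control variates by Henderson and Glynn (2002) and Sidford et al. (2018). That a solved task constrains the dynamics is also known (Adamczyk, 2025). Our analysis borrows several standard tools:

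- total-variance arguments and self-looping hard instances (Azar et al., 2013);
- leave-one-out decoupling and pessimism (Agarwal et al., 2020; Li et al., 2024);
- exponential-moment estimates of a mean (Catoni, 2012);
- variance-aware, monotone optimism (Azar et al., 2017; Zhang et al., 2021).

The new ingredients are a variance bound for compositions (Lemma A.2) and hard instances for an arbitrary composition function (Lemmas A.5 and B.1).

## 4 Standard RL

All proofs are in the Supplementary Material.

### 4.1 Primitive Tasks as Control Variates

We begin with the bounding property, which holds for every $\tau\ge0$. Its sufficiency part is the argument of Adamczyk et al. (2023).

**Lemma 4.1.** *We have $\tilde q\le F(q)$ in every instance if and only if $F\in\mathcal F^-$. We have $\tilde q\ge F(q)$ in every instance if and only if $F\in\mathcal F^+$.*

Without taking any samples, the learner knows
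$$m(s,a):=Pv(s,a)=\frac{q(s,a)-(1-\gamma)r(s,a)}{\gamma}.$$
For $F\in\mathcal F$, let $g(s,a)$ be a supergradient (concave case) or subgradient (convex case) of $F$ at $m(s,a)$ with $\|g\|_1\le L$. One exists because $F$ has an $L$-Lipschitz concave or convex extension to $\mathbb R^M$. Then
$$h^F_{s,a}(s')=g(s,a)\cdot\big(v(s')-m(s,a)\big)$$
has mean zero under the transition from $(s,a)$. For $F\notin\mathcal F$ we set $h^F=0$.

Suppose we have $n\le N$ next states $s'_1,\dots,s'_n$ sampled from $(s,a)$, and a confidence parameter $\iota\ge1$. Let
$$\lambda_0=\frac1{1000L},\qquad \Lambda=\{2^{-i}\lambda_0:0\le i\le\log_2N\},\qquad U_\lambda(u)=\frac1\lambda\log\frac1n\sum_{i=1}^ne^{\lambda u(s_i')}.$$
We estimate $Pu(s,a)$ from above and below by
$$\mathrm{Up}(u)=\min_{\lambda\in\Lambda,\ h\in\{0,h^F\}}\Big\{U_\lambda(u-h)+\frac{7\iota}{\lambda n}\Big\},\qquad \mathrm{Low}(u)=\max_{\lambda\in\Lambda,\ h\in\{0,h^F\}}\Big\{-U_\lambda(h-u)-\frac{7\iota}{\lambda n}\Big\}.$$

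The **pessimistic algorithm** draws $n=N$ samples from every pair. It returns the solution of
$$\hat q=\operatorname{clip}_{[0,1]}\big[(1-\gamma)\tilde r+\gamma\,\mathrm{Low}(\oplus\hat q)\big]\tag{1}$$
and its greedy policy. The right side is a monotone $\gamma$-contraction, so value iteration computes $\hat q$.

The **optimistic algorithm** solves (1) with $\mathrm{Up}$ in place of $\mathrm{Low}$ before each episode, and plays a deterministic greedy policy. It uses at most the first $N=\lceil KH\rceil$ samples of each pair, and sets $\hat q=1$ at unsampled pairs.

### 4.2 Classification of Compositions

Exact functions require no learning, by Lemma 4.1. Every other function has one of the four types in Table 1.

| Type | Condition | Examples | $\kappa$ | $\varepsilon_0$ |
|---|---|---|---|---|
| I | $\mathcal F^-$ | AND ($\min$), averages | $\delta$ | $\min\{1,H\delta\}$ |
| II | $\mathcal F^+$, nonincreasing | NOT ($1-x$), NAND | $\delta$ | $\delta$ |
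| III | the rest of $\mathcal F^+$ | OR ($\max$), $x^2$ | $\min\{1,H\delta\}$ | $\delta$ |
| IV | outside $\mathcal F$ | $x_1x_2$, median of three, NOR | $1$ | $\min\{1,H\delta\}$ |

*Table 1: Types of non-exact composition in standard RL, for gap at most $\delta$. The factor $\kappa$ multiplies the cost of learning from scratch, and $\varepsilon_0$ is the order of the worst-case loss of the zero-shot policy.*

**Theorem 4.2 (Sample Complexity).** *Let $\tau=0$, let $F$ be non-exact, and let $\delta,\varepsilon\in(0,1]$. Consider the instances with gap at most $\delta$.*

1. *If $\varepsilon\ge2\varepsilon_0$, the greedy policy of $F(q)$ is $\varepsilon$-optimal.*
2. *With $\iota=\log(8SAn^2/\zeta)$, the pessimistic algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\zeta$ whenever $n\ge CLH(\kappa+\varepsilon)\iota/\varepsilon^2$. Here $C$ is an absolute constant.*
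3. *There is $c>0$, depending only on $F$, with the following property. If $S,A\ge1/c$ and $\varepsilon\le c\varepsilon_0$, then every learner that succeeds with probability $0.9$ on all these instances needs a budget of at least $cSAH(\kappa+\varepsilon)/\varepsilon^2$ samples. This holds even if it knows $\delta$ and samples adaptively.*

Below the zero-shot threshold, the minimax sample complexity is therefore
$$\tilde\Theta\!\left(\frac{SAH\,(\kappa+\varepsilon)}{\varepsilon^2}\right).$$
The upper bound depends on the number of primitives only through $L$.

The theorem separates AND from OR. Suppose the gap is worth a single step of reward, so $\delta=1/H$. At high accuracy, AND then saves a full factor of the horizon while OR saves nothing. In exchange, OR has the better zero-shot policy. The zero-shot policy for AND can be poor, but its loss is reduced to order $\delta$ at the fast rate $SAH/\varepsilon$.

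The primitives need not be known exactly. Proposition D.1 shows that it suffices to learn them once from $\tilde O(ML^2SAH/\varepsilon^2)$ samples, which may then be discarded.

### 4.3 Generalization to Online Learning

The same factor $\kappa$ applies when the agent must explore.

**Theorem 4.3 (Regret).** *In the setting of Theorem 4.2, the optimistic algorithm with $\iota=\log(12SAKN^2)$ has regret at most*
$$C\big(\iota\sqrt{L\kappa SAK}+LS^2A\iota^2\big),$$
*where $C$ is absolute. Conversely, there is $c>0$, depending only on $F$, such that for $S,A\ge1/c$ and $K\ge SA/\delta^2$, every learner has regret at least $c\sqrt{\kappa SAK}$ on some instance with gap at most $\delta$.*

## 5 Entropy-Regularized RL

For $\tau>0$ we ask for the soft optimal value function. Define
$$\kappa=\begin{cases}\delta,&F\in\mathcal F^-,\\ \min\{1,\ H\delta,\ \tau(e^{\delta/\tau}-1)\},&F\in\mathcal F^+\setminus\mathcal F^-,\\ 1,&F\notin\mathcal F.\end{cases}$$

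**Theorem 5.1.** *Let $\tau>0$ and consider the instances with gap at most $\delta\in(0,1]$.*

1. *With this $\kappa$, the statement of Theorem 4.2(2) holds, and on the same event $\|\hat q-\tilde q\|_\infty\le\varepsilon$.*
2. *Let $F$ be non-exact. There is $c>0$, depending only on $F$ and $\tau$, with the following property. Suppose $\varepsilon\le c\delta$ and a learner estimates $\tilde q$ to within $\varepsilon$, with probability $0.9$, from $n$ samples per pair. Then $n\ge cH\delta/\varepsilon^2$ if $F\in\mathcal F$, and $n\ge cH/\varepsilon^2$ if $F\notin\mathcal F$.*

At fixed $\tau$ this is a dichotomy: the factor is of order $\delta$ inside the library and of order $1$ outside it. The upper bound also shows that regularization removes the disadvantage of OR. Once the gap is below the temperature, $\delta\le\tau$, we have $\kappa\le2\delta$.

## 6 Clipping

The hard, soft and test-time clipping methods of Adamczyk et al. (2023) use the primitives only through the table $F(q)$. The same is true of warm starts. This table is not enough.

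**Theorem 6.1.** *Let $\tau=0$ and let $F$ be AND or the average of two tasks. Suppose a learner is given only $\tilde r$ and the valid bounds $F(q)-\delta\le\tilde q\le F(q)$. There is an absolute $c>0$ such that, for $\varepsilon\le c\min\{1,H\delta\}$, it needs $cH/\varepsilon^2$ samples to find an $\varepsilon$-optimal policy with probability $0.9$. This holds with nine states and two actions.*

On the same instances the pessimistic algorithm needs only $\tilde O(H(\delta+\varepsilon)/\varepsilon^2)$ samples.

## 7 Discussion

The Transfer Library was introduced as a class of functions that yield bounds. We have shown that it is also exactly the class for which a small zero-shot error guarantees cheaper learning. To obtain the saving, an agent should keep the primitive value functions separately and subtract $h^F$ from its targets.

Our results are tabular and worst-case, so particular instances of type IV may still benefit from transfer. The constants in the lower bounds depend on $F$, and the regret bounds match only for large $K$. The entropy-regularized lower bound concerns value estimation under uniform sampling at fixed $\tau$. Rates for regularized policies and extensions to function approximation remain open.

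# Supplementary Material

## A Results Applying to Both Settings

### A.1 The Variance That Remains

Fix a policy $\pi$ and a starting pair $(s_0,a_0)$. For a function $f$ of pairs and a function $b$ of states, write
$$\langle f\rangle=\mathbb E\sum_{t\ge0}\gamma^tf(s_t,a_t),\qquad \langle b\rangle=\mathbb E\sum_{t\ge1}\gamma^tb(s_t)=\langle\gamma Pb\rangle.$$
We use $\mathbb E_\pi$ for the average over $a\sim\pi(\cdot|s)$. Unrolling the equation for $\tilde q^\pi$ gives, for any table $x$,
$$\tilde q^\pi-x=\big\langle(1-\gamma)\tilde r+\gamma P\pi[x]-x\big\rangle.\tag{2}$$

**Lemma A.1.** *If $u\,(u-\gamma\mathbb E_\pi Pu)\le b$ at a state, then at that state*
$$\gamma\mathbb E_\pi\operatorname{Var}u\le\gamma\mathbb E_\pi P(u^2)-u^2+2b.\tag{3}$$
*If the hypothesis holds at every state, then $\langle\gamma\operatorname{Var}u\rangle\le2\langle b\rangle$.*

*Proof.* Let $y=\gamma\mathbb E_\pi Pu$. Then $u^2-y^2\le2u(u-y)\le2b$ and $y^2\le\gamma\mathbb E_\pi(Pu)^2$, which give (3). Summed over $t\ge1$ with weights $\gamma^t$, the right side of (3) telescopes to $2\langle b\rangle-\gamma\mathbb Eu(s_1)^2$. The variance term at $t=0$ is at most $\gamma\mathbb Eu(s_1)^2$. ∎

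Define
$$\Phi=F(v),\qquad \phi=\oplus F(q),\qquad \chi=\pi[F(q)]-\Phi,$$
$$j=(1-\gamma)\tilde r+\gamma P\Phi-F(q),\qquad \rho=TF(q)-F(q)=j+\gamma P(\phi-\Phi).$$
The function $\rho$ is the normalized auxiliary reward $r_C$ of Adamczyk et al. (2023).

For $F\in\mathcal F$, let $\ell=F(m)+h^F$ be the tangent plane at $m(s,a)$, evaluated at $v(s')$. Since $P\ell=F(m)$,
$$j=\big[(1-\gamma)F(r)+\gamma F(m)-F(q)\big]+\gamma P(\Phi-\ell).\tag{4}$$
Recall that $q=(1-\gamma)r+\gamma m$. For $F\in\mathcal F^-$, the bracket, $\Phi-\ell$ and $\phi-\Phi$ are therefore all nonpositive, and so are $j$ and $\rho$. For $F\in\mathcal F^+$ they are all nonnegative. Since $|\Phi-\ell|\le2L$, in both cases
$$\gamma\operatorname{Var}(\Phi-\ell)\le2L\gamma P|\Phi-\ell|\le2L|j|.\tag{5}$$
The sign of $\rho$ and the monotonicity of $T$ also prove the sufficiency part of Lemma 4.1.

**Lemma A.2.** *Suppose the gap is at most $\delta$. There is a choice of $h\in\{0,h^F\}$ for which $\sigma^2=\operatorname{Var}(\tilde v-h)$ satisfies*
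$$\langle\gamma\sigma^2\rangle\le40L(\kappa+D),\qquad D=(\tilde q-\tilde q^\pi)(s_0,a_0).$$
*This holds from every starting pair, for every $\pi$ if $\tau=0$, and for $\pi=\pi^*$ if $\tau>0$.*

*Proof.* Let $d=\tilde v-\pi[\tilde q]\ge0$. By (2),
$$D=\langle d\rangle,\qquad \langle j\rangle+\langle\chi\rangle=\tilde q^\pi-F(q)\in[-\delta-D,\ \delta].\tag{6}$$

If $\kappa=1$, take $h=0$. We have $0\le\tilde v\le1$ and $\tilde v-\gamma\mathbb E_\pi P\tilde v\le d+1-\gamma$. Lemma A.1 gives the bound $2(D+1)$.

Otherwise $F\in\mathcal F$, and we take $h=h^F$. The function $u=\tilde v-\Phi$ satisfies $|u|\le1$ and $\tilde q-F(q)=j+\gamma Pu$. Hence
$$u-\gamma\mathbb E_\pi Pu=d+\chi+\mathbb E_\pi j.$$
Put $W=\langle|j|\rangle+\langle|\chi|\rangle$. Since $\sigma^2\le2\operatorname{Var}(\Phi-\ell)+2\operatorname{Var}u$, inequality (5) and Lemma A.1 give
$$\langle\gamma\sigma^2\rangle\le4LW+4(D+W).\tag{7}$$
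It remains to show that $W\le5\kappa+D$.

*Concave conditions.* Here $j\le0$ and $\chi\le\phi-\Phi\le0$. So $W\le\delta+D$ by (6).

*Type II.* Here $j\ge0$. Also $\chi\ge0$, because $\tau=0$, $q\le v$ and $F$ is nonincreasing. So $W\le\delta$ by (6).

*General convex conditions.* Here $j\ge0$ and $\chi_+\le\phi-\Phi$, so $\langle j\rangle+\langle\chi_+\rangle\le\langle\rho\rangle$. By (6),
$$W=2\big(\langle j\rangle+\langle\chi_+\rangle\big)-\big(\langle j\rangle+\langle\chi\rangle\big)\le2\langle\rho\rangle+\delta+D.$$
Write $\Gamma=\tilde q-F(q)$ and $\omega=\tilde v-\phi$. Both are at most $\delta$ in absolute value, and $\Gamma=\rho+\gamma P\omega$. Thus $\langle\rho\rangle\le2H\delta$ and $W\le5H\delta+D$.

Now let $\tau>0$ and $\pi=\pi^*=\pi_0e^{(\tilde q-\tilde v)/\tau}$. By the sufficiency part of Lemma 4.1, $\Gamma$ and $\omega$ lie in $[0,\delta]$. Direct substitution gives $\mathbb E_{\pi^*}e^{-\Gamma/\tau}=e^{-\omega/\tau}$. The function
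$$\psi(x)=\tau e^{\delta/\tau}(1-e^{-x/\tau})$$
is concave, vanishes at $0$, and has $\psi'\ge1$ on $[0,\delta]$. Therefore
$$\psi(\Gamma)\ge\rho+\psi(\gamma P\omega)\ge\rho+\gamma P\psi(\omega)=\rho+\gamma P\,\mathbb E_{\pi^*}\psi(\Gamma).$$
Iterating gives $\langle\rho\rangle\le\psi(\delta)=\tau(e^{\delta/\tau}-1)$. As $\delta\le\psi(\delta)$, we also have $W\le3\psi(\delta)$. ∎

### A.2 The Pessimistic Algorithm

**Lemma A.3.** *Let $X$ be a function of the next state with $\lambda|X-PX|\le1$. With probability at least $1-2e^{-\iota}$,*
$$-\frac{6\iota}{\lambda n}\le U_\lambda(X)-PX\le3\lambda\operatorname{Var}X+\frac{2\iota}{\lambda n}.$$

*Proof.* Let $z=\lambda(X-PX)\in[-1,1]$. Then $1+z+z^2/3\le e^z\le1+z+z^2$.

Since $|z+z^2|/2\le|z|$, we have $\mathbb Ee^{(z+z^2)/2}\le1+\frac32\mathbb Ez^2$. By Markov's inequality, the sample mean of $z+z^2$ is at most $3\mathbb Ez^2+2\iota/n$, except with probability $e^{-\iota}$. This proves the upper bound.

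Applying $e^{y-y^2}\le1+y$ at $y=-z/3$ gives $\mathbb Ee^{-(z+z^2/3)/3}\le1$. So the sample mean of $e^z$ is at least $1-3\iota/n$, except with probability $e^{-\iota}$. This proves the lower bound when $n\ge6\iota$. For $n<6\iota$ it follows from $z\ge-1$. ∎

The lemma applies to $X=\pm(u-h)$ whenever $0\le u\le1$ and $\lambda\le2\lambda_0$, because then $|X-PX|\le2L$.

**Proposition A.4.** *Under the conditions of Theorem 4.2(2) or 5.1(1), with probability at least $1-\zeta$, the greedy policy $\hat\pi$ of $\hat q$ satisfies $\tilde q-\varepsilon\le\hat q\le\tilde q^{\hat\pi}\le\tilde q$.*

This proves both statements, since $\tilde v^{\hat\pi}\ge\hat\pi[\hat q]=\oplus\hat q\ge\tilde v-\varepsilon$.

*Proof.* Let $\hat v=\oplus\hat q$ and $\Delta=\tilde v-\hat v$.

Fix a pair $(s,a)$. For $z\in[0,1]$, let $q^z$ solve (1) with the entry $(s,a)$ frozen at $z$. Then $q^z$ is independent of the samples from $(s,a)$, and contraction gives $\|q^z-q^{z'}\|_\infty\le|z-z'|$. Also $q^z=\hat q$ for $z=\hat q(s,a)$. So $\hat v$ is within $1/n$ of $u=\oplus q^z$ for some $z\in\{0,1/n,\dots,1\}$.

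Apply Lemma A.3 to $h-u$ for every pair, grid point, $\lambda$ and $h$. The total failure probability is at most $8SAn^2e^{-\iota}=\zeta$. Replacing $u$ by $\hat v$ changes each estimation error by at most $2/n$. For the $h$ of Lemma A.2,
$$\operatorname{Var}(u-h)\le3\sigma^2+3\operatorname{Var}\Delta+3/n^2.$$
Hence, for every $\lambda\in\Lambda$,
$$P\hat v-b\le\mathrm{Low}(\hat v)\le P\hat v,\qquad b=9\lambda\sigma^2+9\lambda\operatorname{Var}\Delta+\frac{10\iota}{\lambda n}.$$
Since $T\hat q$ lies in $[0,1]$, clipping preserves both inequalities:
$$T\hat q-\gamma b\le\hat q\le T\hat q.\tag{8}$$

The right inequality and (2) give $\hat q\le\tilde q^{\hat\pi}\le\tilde q$. In particular $0\le\Delta\le1$.

The left inequality gives $\tilde q-\hat q\le\gamma P\Delta+\gamma b$. Also $\Delta\le\mathbb E_{\pi^*}(\tilde q-\hat q)$. Let $B=\langle\gamma b\rangle$, computed along $\pi^*$. Then $\tilde q-\hat q\le B$, and Lemma A.1 gives $\langle\gamma\operatorname{Var}\Delta\rangle\le2B$. By Lemma A.2,
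$$B\le360L\lambda\kappa+18\lambda B+\frac{10H\iota}{\lambda n},\qquad\text{so}\qquad B\le720L\lambda\kappa+\frac{20H\iota}{\lambda n}.\tag{9}$$
Take the largest $\lambda\in\Lambda$ that is at most $\varepsilon/(1440L\kappa)$. It exists because $n\ge3/\varepsilon$, and $1/\lambda=O(L(\kappa+\varepsilon)/\varepsilon)$. The assumption on $n$ now gives $B\le\varepsilon$. ∎

### A.3 Lotteries That the Primitives Cannot Distinguish

A *decision state* is a state at which each action $a$ has a reward vector $x_a$ and leads to an absorbing state with constant reward vector $x_a$. There $q=x_a$ and $\tilde q=F(x_a)$, so these states contribute nothing to the gap. Their values are $v=\oplus_ax_a$ and $\tilde v=\oplus_aF(x_a)$. We can increase the number of actions by duplicating them and splitting their prior mass.

A *lottery* is a finitely supported distribution over decision states. Let $Z$ be the set of pairs $(x,y)=(\mathbb Ev,\mathbb E\tilde v)$ realized by lotteries. It is convex and contains the graph of $F$. Moreover,
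$$F\in\mathcal F^-\iff y\le F(x)\text{ on }Z,\qquad F\in\mathcal F^+\iff y\ge F(x)\text{ on }Z.\tag{10}$$
The forward implications follow from Jensen's inequality. For the converses, use single decision states and mixtures of two points of the graph.

An action with reward vector $x$ that leads to a lottery realizing $(x,y)$ has $q=x$ and $\tilde q=(1-\gamma)F(x)+\gamma y$. With (10), this proves the necessity part of Lemma 4.1.

**Lemma A.5.** *Let $F$ be non-exact and let $Z_x=\{y:(x,y)\in Z\}$. For every $x\in(0,1)^M$, the interval $Z_x$ has positive length. If $F\in\mathcal F$, then $F(x)$ is one of its endpoints. If $F\notin\mathcal F$, then $F(x)$ is interior to $Z_x$ for some $x\in(0,1)^M$.*

*Proof.* The function $y^+(x)=\sup Z_x$ is concave, $y^-(x)=\inf Z_x$ is convex, and $y^-\le F\le y^+$. If the nonnegative concave function $y^+-y^-$ vanished at an interior point, it would vanish everywhere. Then $F$ would be exact by (10). This proves the first claim, and the second follows from (10).

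Suppose that $F(x)$ is an endpoint of $Z_x$ for every $x\in(0,1)^M$. The functions $y^\pm$ are continuous on the open cube. So the open cube is the disjoint union of the relatively closed sets $\{F=y^+\}$ and $\{F=y^-\}$. By connectedness one of them is the whole open cube, say the first.

Mix any $(x,y)\in Z$ with a vanishing amount of an interior point of the graph of $F$. Continuity of $F$ gives $y\le F(x)$, so $F\in\mathcal F^-$. The other case gives $F\in\mathcal F^+$. ∎

Fix $x$, and fix lotteries $\nu_0,\nu_1$ realizing $(x,y_0)$ and $(x,y_1)$ with $y_0<y_1$. For $y=(1-w)y_0+wy_1$ with $w\in[0,1]$, a *$y$-gamble* at a state $s$ is the following action. It has reward vector $x$. It leaves $s$ with probability $(1-\gamma)/\gamma\le2/H$, and then moves according to $(1-w)\nu_0+w\nu_1$. Its values are
$$q=2(1-\gamma)x+(2\gamma-1)v(s),\qquad \tilde q=(1-\gamma)(F(x)+y)+(2\gamma-1)\tilde v(s).\tag{11}$$
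The primitive values do not depend on $y$. By data processing, the transition laws of two gambles with weights $w,w'$ satisfy
$$\mathrm{TV}\le\frac{2|w-w'|}H,\qquad \mathrm{KL}\le\frac{2(w-w')^2}{Hw'(1-w')}.\tag{12}$$

## B Proofs for Standard RL

### B.1 The Zero-Shot Policy

*Proof of Theorem 4.2(1).* The greedy policy $\pi$ of $F(q)$ has $\tilde v-\pi[\tilde q]\le2\delta$. Its loss is therefore at most $\min\{1,2H\delta\}$, as in Singh and Yee (1994). If $F\in\mathcal F^+$, then (2) gives $\tilde q^\pi-F(q)=\langle\rho\rangle\ge0$. In that case $\tilde v^\pi\ge\phi\ge\tilde v-\delta$. ∎

### B.2 Lower Bounds

In this subsection all constants depend only on $F$.

**Lemma B.1.** *Let $F$ be non-exact. There are $c_1,C_1>0$ such that, for $S,A\ge1/c_1$ and $0<\alpha\le c_1\varepsilon_0$, there is a family of instances with the following properties.*

1. *There are at least $S/2$ test states, none reachable from another state. Each has $A-1\ge2$ candidate actions. An instance is specified by making one candidate good at each test state and the others bad.*
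2. *All instances have the same $r$ and $q$, and gap at most $\delta$.*
3. *At a test state $s$ with good action $a$, every policy has $\tilde v(s)-\tilde v^\pi(s)\ge\frac\alpha2(1-\pi(a|s))$.*
4. *The bad and good transition laws have $\mathrm{TV}\le C_1\alpha/H$. They also have $\mathrm{KL}\le C_1\alpha^2/(H\kappa)$, unless $F$ has type I and $\alpha>c_1\delta$.*

*Proof.* Bad candidates are $y$-gambles and the good candidate is a $(y+\alpha)$-gamble. Put $v_0=(F(x)+y)/2$. The one remaining action is a $y$-gamble, except in Case C, where it is an action of composite value $v_0$. Only a constant number of other states is needed, and all the rest are test states.

By the policy version of (11), $X=\tilde v^\pi(s)-v_0$ satisfies
$$X\le(1-\gamma)\alpha\pi(a|s)+(2\gamma-1)X_+.$$
Hence $X\le\alpha\pi(a|s)/2$. Always choosing $a$, and acting optimally after leaving $s$, attains $X=\alpha/2$. This proves property 3. It also shows that
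$$\tilde q(s,\text{good})=v_0+\frac\alpha2,\qquad \tilde q(s,\text{bad})=v_0+\frac\alpha2-\frac\alpha H\ \ge v_0.\tag{13}$$

The TV bound follows from (12). It remains to choose $x,y_0,y_1$ by Lemma A.5, to choose $y$, and to check the gap and the KL bound. Below, $c_2$ is a sufficiently small constant and $c_1\le c_2$.

*Case A: type IV, or type I with $\alpha>c_1\delta$.* Choose $y_0<F(x)\le y_1$, with both inequalities strict for type IV. Let $y=F(x)-\alpha$. At test states $q=x$, and (13) shows that the gap is $\alpha/H\le\delta$. For type IV both weights are bounded away from $0$ and $1$, so $\mathrm{KL}=O(\alpha^2/H)$.

*Case B: type I or II, with $\alpha\le c_1\delta$.* Choose one of $y_0,y_1$ equal to $F(x)$. Place $y$ and $y+\alpha$ in $[y_0,y_1]$, both at distance between $c_2\delta$ and $2c_2\delta$ from $F(x)$. At test states $q=x$, and the gap is at most $c_2\delta$ by (13). Both weights have $w(1-w)=\Omega(\delta)$, so $\mathrm{KL}=O(\alpha^2/(H\delta))$.

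*Case C: type III.* Since $F$ is continuous and is not nonincreasing, there are interior points $x'\le x$ with $F(x')<F(x)$. By convexity, $F$ keeps increasing at least linearly beyond $x$ in the direction $x-x'$. So for $t=c_2\kappa$ there is $z\ge x$ in the cube with
$$F(z)=F(x)+t,\qquad \|z-x\|_\infty=O(t).$$
Take $y_0=F(x)$ and $y=F(x)+2t$, so that $v_0=F(z)$. The remaining action has reward vector $z$ and leads to an absorbing state with reward vector $z$.

Since $z\ge x$, this action is optimal for every primitive. Thus $v(s)=z$, and each gamble has $q=z-2(z-x)/H$. By (13), the gap is at most
$$\frac\alpha2+\frac{2L\|z-x\|_\infty}H=\frac\alpha2+O\Big(\frac tH\Big)\le\delta.$$
Here $\alpha\le c_1\delta\le t$, so both weights have $w(1-w)=\Omega(\kappa)$. Therefore $\mathrm{KL}=O(\alpha^2/(H\kappa))$. ∎

We use the following standard change of measure. Fix a test state $s$ and the good actions at all other test states. Let $\mathbb P_a$ be the law of the learner's history when $a$ is good at $s$, and $\mathbb P_0$ its law when no action is good there. The learner's input is the same under all these laws. The law $\mathbb P_0$ serves only as a reference, so its gap does not matter.

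Let $n_a$ be the expected number of samples from $(s,a)$ under $\mathbb P_0$. Coupling, and the chain rule with Pinsker's inequality, give
$$\|\mathbb P_0-\mathbb P_a\|_{\rm TV}\le\min\Big\{n_a\mathrm{TV},\ \sqrt{n_a\mathrm{KL}/2}\Big\}.\tag{14}$$

*Proof of Theorem 4.2(3).* Take $\alpha=8\varepsilon$, and draw the good actions independently and uniformly. An $\varepsilon$-optimal policy gives each good action probability at least $3/4$.

If the budget is $n_{\rm tot}$, some test state $s$ is sampled at most $2n_{\rm tot}/S$ times in expectation. Abort the learner when it is about to exceed $20n_{\rm tot}/S$ samples at $s$. By Markov's inequality it still succeeds with probability at least $0.8$. Fix the other good actions so that this remains true.

The events "no abort and $\pi(a|s)\ge3/4$" are disjoint for different candidates $a$. Their average probability is at least $0.8$ under the respective laws $\mathbb P_a$, and at most $1/2$ under $\mathbb P_0$. So the left side of (14) averages at least $0.3$, while $n_a$ averages at most $40n_{\rm tot}/(SA)$.

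When the KL bound of Lemma B.1 applies, we get $n_{\rm tot}=\Omega(SAH\kappa/\varepsilon^2)$, and in these cases $\kappa\ge\varepsilon$. In the remaining case the TV bound gives $n_{\rm tot}=\Omega(SAH/\varepsilon)$, and $\kappa=\delta=O(\varepsilon)$. ∎

*Proof of the lower bound in Theorem 4.3.* Let $\mu$ be uniform on the test states and draw the good actions as above. Take $\alpha=c_3\sqrt{\kappa SA/K}\le c_3\delta$, with $c_3\le c_1$.

Each test state is sampled at most $2KH/S$ times in expectation. By (14), the average total variation distance is $O(c_3)$, which is at most $1/4$ for small $c_3$. So in every episode the good action receives average probability at most $3/4$. By property 3, the average regret is at least $K\alpha/8$. ∎

### B.3 The Optimistic Algorithm

*Proof of the upper bound in Theorem 4.3.* Generate an i.i.d. sequence of next states for each pair in advance. For every pair and every $n\le N$, apply Lemma A.3 to

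- $\tilde v-h$, with parameters $\lambda$ and $2\lambda$, for all $\lambda\in\Lambda$ and both choices of $h$;
- every function with values in $\{0,1/N,\dots,1\}$, with parameter $2\lambda_0$ and with $S\iota$ in place of $\iota$.

The total failure probability is at most $12SAN^2e^{-\iota}=1/K$. Episodes that begin with one of these inequalities violated on the current data therefore contribute at most $1$ to the regret. Condition on the past of any other episode, and let $\pi$ be its policy.

*Optimism.* We have $\mathrm{Up}(\tilde v)\ge P\tilde v$, so $\hat q\ge\tilde q$ by monotonicity. Let $\hat v=\oplus\hat q$. Both $\Delta=\hat v-\tilde v$ and $\Delta'=\hat v-\tilde v^\pi$ take values in $[0,1]$.

*One step.* Take $h$ from Lemma A.2 and any $\lambda\in\Lambda$. The Cauchy–Schwarz inequality and the monotonicity of $U_\lambda$ in $\lambda$ give
$$U_\lambda(\hat v-h)\le U_{2\lambda}(\tilde v-h)+U_{2\lambda_0}(\Delta).$$
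Rounding $\Delta$ to the grid, we obtain $\hat q\le T\hat q+\gamma b$ at every sampled pair, where
$$b=6\lambda\sigma^2+12\lambda_0\operatorname{Var}\Delta+\frac Gn,\qquad G=\frac{8\iota}\lambda+\frac{2S\iota}{\lambda_0}.$$
At a sampled pair $(s,\pi(s))$, it follows that $\Delta\le\gamma P\Delta+\gamma b$ and $\Delta'\le\gamma P\Delta'+\gamma b$.

*One episode.* Let $\theta$ be the first step at which the current pair has been used more often in this episode, counting the current step, than in all earlier episodes together. All pairs played before $\theta$ have been sampled. Let $p$ be the probability that $\theta$ occurs before the episode ends. Summing over the steps played before $\theta$, let
$$B=\mathbb E\sum_{t<\theta}\gamma b(s_t,a_t),\qquad Y=\mathbb E\sum_{t<\theta}\frac1{n(s_t,a_t)}.$$
Let $R$ be the regret of the episode. Telescoping the inequality for $\Delta'$, and inequality (3) for $\Delta$, up to $\theta$ gives
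$$R\le B+p,\qquad \mathbb E\sum_{t<\theta}\gamma\operatorname{Var}\Delta\le2B+p.$$
The quantity $D$ of Lemma A.2 has mean at most $R$ over the starting pair. Therefore
$$B\le240L\lambda(\kappa+R)+12\lambda_0(2B+p)+GY.$$
Since $\lambda\le\lambda_0=1/(1000L)$, these inequalities imply
$$R\le480L\lambda\kappa+2p+2GY.$$

*All episodes.* Let $t_{\rm tot}$ be the total number of steps, so that $\mathbb Et_{\rm tot}=KH$. Whenever $\theta$ occurs, the count of some pair increases from $k$ to at least $2k+1$. This happens at most $SA\log_2(t_{\rm tot}+1)$ times.

If the $i$-th overall visit to a pair takes place before $\theta$, then $1/n\le2/i+1/N$. These terms sum to at most $2SA(1+\log t_{\rm tot})+t_{\rm tot}/N$.

By Jensen's inequality, the regret is
$$O\big(L\lambda\kappa K+SA\iota^2/\lambda+LS^2A\iota^2\big).$$
Choose $\lambda\in\Lambda$ within a factor of two of $\min\{\lambda_0,\ \iota\sqrt{SA/(L\kappa K)}\}$. ∎

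### B.4 Clipping

*Proof of Theorem 6.1.* Let $\alpha=8\varepsilon\le\min\{1/8,H\delta\}$. We use two instances, with $(\alpha_1,\alpha_2)=(0,\alpha)$ and $(\alpha,0)$ respectively.

There is one test state. Each of its two actions $a$ has reward vector $x=(\frac12,\frac12)$ and leaves with probability $(1-\gamma)/\gamma$. On leaving, it moves

- with probability $\frac14-\alpha_a$ to an absorbing state with reward vector $(1,1)$;
- with probability $\frac14+\alpha_a$ to an absorbing state with reward vector $(0,0)$;
- with probability $\frac12$ to a decision state of its own.

For the average, that decision state offers $(\frac12+2\alpha_a,\frac12-2\alpha_a)$ and the same vector with its coordinates swapped. For AND, it offers $(\frac12+2\alpha_a,\frac12)$ and its swap. In either case the decision state has $v=(\frac12+2\alpha_a)(1,1)$ and $\tilde v=\frac12$.

The lottery of action $a$ thus realizes $(x,\frac12-\alpha_a)$. By (11), the gap is $\alpha/H\le\delta$. The tables $\tilde r$ and $F(q)$ are identical in the two instances.

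As in Lemma B.1, an $\varepsilon$-optimal policy gives probability at least $3/4$ to the action with $\alpha_a=0$, so it identifies the instance. Each sample contributes $O(\alpha^2/H)$ to the KL divergence between the instances. Pinsker's inequality gives the bound. ∎

## C Proofs for Entropy-Regularized RL

*Proof of Theorem 5.1.* Part 1 is Proposition A.4.

For part 2, let $\alpha=8\varepsilon$ and use one test state. All its actions are $y$-gambles in one instance and $(y+\alpha)$-gambles in the other. By (11), $q=x$ in both instances, while $\tilde q$ equals $(F(x)+y)/2$ and $(F(x)+y+\alpha)/2$ respectively. These values differ by $4\varepsilon$, so a successful learner distinguishes the instances.

Lemma A.5 holds for every $\tau$. Choose $x,y_0,y_1,y$ as in Case B of Lemma B.1 if $F\in\mathcal F$, and as for type IV in Case A otherwise. Both instances have gap at most $\delta$ when $\varepsilon\le c\delta$.

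By (12), the divergence per sample is $O(\varepsilon^2/(H\delta))$ in the first case and $O(\varepsilon^2/H)$ in the second. The number of actions depends only on $F$ and $\tau$. Pinsker's inequality completes the proof. ∎

## D Extension for Inexact Primitives

Let $\tau=0$. Suppose the learner holds tables $\bar q=(1-\gamma)r+\gamma\bar m$ with $\bar m(s,a)\in[0,1]^M$, and let $\bar v=\oplus\bar q$. Their Bellman residual is
$$\xi(s,a)=\gamma\|P\bar v(s,a)-\bar m(s,a)\|_\infty.$$
Call the tables *$\eta$-accurate* if $\langle\xi\rangle\le\eta$ for every policy and starting pair.

**Proposition D.1.** *Let $0<\eta\le1/L$.*

1. *Suppose $\bar q$ is $\eta$-accurate and $\|F(\bar q)-\tilde q\|_\infty\le\delta$. Run the pessimistic algorithm on fresh samples with $\bar q$ in place of $q$. Under the conditions of Theorem 4.2(2), its policy is $(\varepsilon+3L\eta)$-optimal with probability at least $1-\zeta$.*
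2. *The optimal primitive values of an empirical model built from $\tilde O(MH/\eta^2)$ samples per pair are $\eta$-accurate with high probability.*

*Proof.* (1) Define all quantities of Section A.1 using $\bar q,\bar v,\bar m$. The control variate is now biased, with $\gamma|Ph^F|\le L\xi$.

Let $j_0$ be the right side of (4). It has the same sign as before and satisfies (5), while $|j-j_0|\le L\xi$. Define $W$ using $j_0$. The second relation in (6), and the bound $\langle j\rangle+\langle\chi_+\rangle\le\langle\rho\rangle$, hold for $j_0$ up to an error $L\eta$. So $W\le5\kappa+D+3L\eta$, and (7) gains a term $4L\eta$. Lemma A.2 therefore holds with $\kappa+L\eta$ in place of $\kappa$.

In Proposition A.4, inequality (8) becomes
$$T\hat q-\gamma b-L\xi\le\hat q\le T\hat q+L\xi.$$
Hence $\hat q\le\tilde q^{\hat\pi}+L\eta$ and $\tilde q-\hat q\le B+L\eta$. With $\Delta=\tilde v-\hat v$, apply Lemma A.1 to $\Delta+L\eta\in[0,2]$. This gives $\langle\gamma\operatorname{Var}\Delta\rangle\le4(B+2L\eta)$. The final bound in (9) then increases by at most $L\eta$, and the total loss is at most $\varepsilon+3L\eta$.

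(2) Let $n_0$ be the number of samples per pair and let $\lambda=\eta/(8M)$. Apply the freezing argument of Proposition A.4 to each primitive, with Bernstein's inequality in place of Lemma A.3. With probability at least $1-\zeta$,
$$\xi\le\lambda\gamma\sum_{k=1}^M\operatorname{Var}\bar v^{(k)}+O\Big(\frac{\log(2MSAn_0/\zeta)}{\lambda n_0}\Big)$$
at every pair.

For any policy, the function $f=\bar v^{(k)}-\gamma\mathbb E_\pi P\bar v^{(k)}$ satisfies $f\ge-\mathbb E_\pi\xi$. Telescoping gives $\langle f\rangle\le1$, so $\langle f_+\rangle\le1+\langle\xi\rangle$. By Lemma A.1, $\langle\gamma\operatorname{Var}\bar v^{(k)}\rangle\le2(1+\langle\xi\rangle)$. Therefore
$$\langle\xi\rangle\le\frac\eta4\big(1+\langle\xi\rangle\big)+O\Big(\frac{MH\log(2MSAn_0/\zeta)}{\eta n_0}\Big).$$
For a suitable $n_0=\tilde O(MH/\eta^2)$ the last term is at most $\eta/4$, and then $\langle\xi\rangle\le\eta$. ∎
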